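# The Malliavin trace of a default indicator: existence and sharp order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anticipating approach to portfolio optimization under default risk expresses the optimal strategy through the Malliavin trace of the survival indicator, regarded as a Hida distribution. We prove that this trace, defined by averaging from the right, exists for every random time on the Wiener–Poisson space. It belongs to every Malliavin–Sobolev space of order below −1. More precisely, a nonincreasing sequence of weights on the chaos expansion gives finite norm to all such traces if and only if it is summable. Order −1 already fails for the time of the Brownian maximum, and for a default time with bounded intensity. By duality, summability is also the exact condition for the corresponding Skorohod integrals to have càdlàg paths. In particular, some integrand in $\mathbb L^{1,2}$ has an almost surely unbounded Skorohod integral.

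**Keywords:** Default risk; Malliavin trace; Forward integrals; Skorohod integrals; Maximal inequalities.

## 1 Introduction

In this paper we study how singular the Malliavin trace of $\mathbf 1_{\{\tau>t\}}$ can be. The default time $\tau$ is an arbitrary functional of a Brownian motion $W$ and an independent Poisson random measure $N$. The trace measures the effect of the noise just after time $t$ on survival up to $t$. It is the correction term between the forward and the Skorohod integral of a strategy stopped at default.

Earlier works have handled such terms under regularity assumptions or in particular cases. In [2], forward integration was applied to insider trading, and in [5] to defaultable assets. In [8] and [11], information drifts were obtained from the Malliavin trace of a conditional law, assumed to be differentiable. In [16], Salmerón, Di Nunno and D'Auria moved to the Hida space $(\mathcal S)^*$, because indicators are not Malliavin differentiable. Their formula for the forward integral [16, Theorem 3.15] assumes that the trace exists and is integrable. Their optimality condition before default [16, Theorem 3.23] contains its conditional expectation. They compute the trace for two random times, one of which is the time of the Brownian maximum.

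We determine how far this framework can be improved. Let $\Theta_n$ be the $n$-th chaos component of the trace, with its $L^2$ norm over time, jump size and $\omega$. We show that the averaged trace exists for every $\tau$ and that
$$\sum_{k\le n}\|\Theta_k\|^2\le 4e\,(n+1).$$
No assumption on the default time is therefore needed, and $(\mathcal S)^*$ can be replaced by a Sobolev space of any order below $-1$. Our main result, Theorem 4.1, is a matching lower bound: these sums grow linearly for the time of the maximum. They also grow linearly for a time that behaves as an independent exponential default up to any chosen date before the horizon.

The dual question concerns the paths of Skorohod integrals. In [14], continuity was proved under moment conditions that strengthen membership of $\mathbb L^{1,2}$. In [7], it was proved for integrands in a finite Wiener chaos. In [1] and [6], integrands that are twice differentiable in the future directions were studied. We obtain an $L^2$ maximal inequality that requires $1+\varepsilon$ future derivatives and allows jumps, and we show that one full derivative is not enough. We know of no earlier form of this threshold.

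Several ideas are borrowed. Splitting the noise and projecting back is a decoupling device, see [3] and [15]. The lower bound for the maximum uses the wedge exponent of planar Brownian motion [17]. The tree in Example 4.6 is modelled on the divergent rearrangements of Haar series of Ul'yanov and Olevskii, see [10]. Section 5 uses independent copies in the manner of Stein's maximal principle [18].

Section 2 fixes the setting. Section 3 proves the maximal inequality and constructs the trace. Section 4 contains the lower bounds, and Section 5 their consequence for Skorohod integrals. Appendices A and B identify the trace as a limit, for the Brownian motion and the Poisson random measure respectively.

## 2 The default time and the driving noise

We work on the canonical space of $(W,N)$ over $[0,T]$, with completed natural filtration $(\mathcal F_t)$. The Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$ may be zero. As in [16], a *random time* is an $\mathcal F_T$-measurable variable $\tau$ with values in $[0,\infty]$. We fix a Borel version of it. The market coefficients play no role below.

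On $(0,T]\times\mathbb R$ put
$$M(dt,dz)=dW_t\,\delta_0(dz)+\tilde N(dt,dz),\qquad m=dt\otimes(\delta_0+\nu).$$
A *rectangle* is a set $(a,b]\times B$, where either $B=\{0\}$, or $B\subset\mathbb R_0$ and $\nu(B)<\infty$. A *product* is a variable $M(C_1)\cdots M(C_n)$, where the rectangles have disjoint time intervals. Products with $n$ factors span a dense subspace of the $n$-th chaos, and $L^2(P)$ is the orthogonal sum of the chaoses [9].

For $\gamma\in\mathbb R$, let $\mathbb D^\gamma$ be the Hilbert space of formal chaos series $F=\sum F_n$ with $\sum(1+n)^\gamma E[F_n^2]<\infty$. For $0\le r<1$ write
$$Q_r(F)=\sum_{n\ge0}r^nE[F_n^2].$$

A *monomial* is a process
$$u=M(C_1)\cdots M(C_n)\,\mathbf 1_{C_0},\tag{2.1}$$
where $C_0,\dots,C_n$ have disjoint time intervals. Its *degree* is $n$. Its *future degree* is the number of rectangles lying after $C_0$. A *simple process* is a finite linear combination of monomials. After refining to a common grid of times and marks, distinct monomials are orthogonal.

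Let $\mathcal H_n$ be the closed span of the monomials of degree $n$, and $\mathcal K_j$ that of the monomials of future degree $j$. Then
$$L^2(m\times P)=\bigoplus_n\mathcal H_n=\bigoplus_j\mathcal K_j,\qquad \mathcal H_n=\bigoplus_{j\le n}(\mathcal H_n\cap\mathcal K_j).$$
We write $u_n$ and $u^{(j)}$ for the components, and $\|\cdot\|$ for the norm. The space $\mathcal K_0$ consists of the square integrable predictable processes. The space $\mathbb L^{1,2}$ is defined by $\sum(n+1)\|u_n\|^2<\infty$.

We use the following standard facts [4, 12, 13].

- The Skorohod integral $\delta$ is a closed operator. It sends (2.1) to $M(C_0)\cdots M(C_n)$ and is the Itô integral on $\mathcal K_0$. It extends to a bounded map $L^2(m\times P)\to\mathbb D^{-1}$, which is the Wick integral used in [16].
- For $F\in L^2(P)$, the derivative $DF\in L^2(m;\mathbb D^{-1})$ satisfies $\langle DF,u\rangle=E[F\delta(u)]$ for $u$ of finite degree. Also $\|DF_n\|^2=nE[F_n^2]$.
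- For $z\ne0$, $D_{t,z}F=F(\omega+\delta_{(t,z)})-F(\omega)$, where $\omega+\delta_{(t,z)}$ has one more Poisson point.
- For a product $F$,
$$\delta(F\mathbf 1_{(a,b]\times\{0\}})=F\,(W_b-W_a)-\int_a^bD_{s,0}F\,ds.\tag{2.2}$$

The indefinite Skorohod integral is $X_t(u)=\delta(u\mathbf 1_{(0,t]\times\mathbb R})$.

**Definition 2.1.** The *averaged Malliavin trace* of the survival indicator at $(t,z)$ is the limit, as $\varepsilon\downarrow0$, of
$$\Theta^\varepsilon(t,z)=\frac1\varepsilon\int_t^{t+\varepsilon}D_{s,z}\mathbf 1_{\{\tau>t\}}\,ds .$$

**Remark 2.2.** In [16] the trace is $\lim_{s\downarrow t}D_{s,z}\mathbf 1_{\{\tau>t\}}$. Whenever this limit exists, the averages have the same limit.

For general $\tau$ averaging is necessary. Take a Borel set $B$ such that $B$ and its complement both meet every subinterval of $[0,T]$ in positive measure. Put $\tau=T$ if $\int_B dW>0$, and $\tau=T/2$ otherwise. For $T/2<t<T$, the generalized expectation of $D_{s,0}\mathbf 1_{\{\tau>t\}}$ is a positive multiple of $\mathbf 1_B(s)$. No version of this function has a right limit anywhere.

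## 3 The trace of the survival indicator

### 3.1 A maximal inequality

Fix $0<r<1$. On an extension of the space, let $W^\circ$ be an independent Brownian motion and put
$$W'=rW+\sqrt{r(1-r)}\,W^\circ,\qquad W''=W-W'.$$
Assign each point of $N$ independently to $N'$ with probability $r$, and to $N''$ otherwise. This gives $M=M'+M''$, where $M'$ and $M''$ are independent noises with control measures $rm$ and $(1-r)m$.

Given $\mathcal F_T$, the values of $M'$ on disjoint rectangles are independent, and $E[M'(C)\mid\mathcal F_T]=rM(C)$. Hence, for disjoint rectangles,
$$E\big[M''(C_0)M'(C_1)\cdots M'(C_j)\mid\mathcal F_T\big]=(1-r)\,r^j\,M(C_0)\cdots M(C_j).\tag{3.1}$$

**Proposition 3.1.** *If $u\in\mathcal K_0\oplus\dots\oplus\mathcal K_j$, then $X(u)$ is well defined and has a càdlàg version, and*
$$E\sup_{t\le T}X_t(u)^2\le\frac4{1-r}\sum_{i\le j}r^{-i}\|u^{(i)}\|^2 .\tag{3.2}$$
*In particular,*
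$$E\sup_{t\le T}X_t(u)^2\le4e\,(j+1)\|u\|^2.\tag{3.3}$$
*The version is continuous if $u$ is carried by $\{z=0\}$.*

*Proof.* Let $u$ be simple and written on a common grid. In each monomial (2.1), replace $M(C_i)$ by $M'(C_i)/r$ for every $C_i$ lying after $C_0$. Call the result $\hat u$.

This process is predictable in the filtration generated by all of $M'$ and the past of $M''$. In that filtration, $Y_t=\int_{(0,t]\times\mathbb R}\hat u\,dM''$ is a martingale. The modified monomials are still orthogonal, so
$$E[Y_T^2]=(1-r)\sum_ir^{-i}\|u^{(i)}\|^2 .$$
By (3.1), $E[Y_t\mid\mathcal F_T]=(1-r)X_t(u)$. Both processes are càdlàg, so
$$(1-r)\sup_t|X_t(u)|\le E\big[\sup_t|Y_t|\mid\mathcal F_T\big].$$
The inequalities of Jensen and Doob give (3.2).

A general $u$ is a limit of simple processes of future degree at most $j$. By (3.2), their integrals converge uniformly in $t$, in $L^2$. The limit is a version of $X(u)$ because $\delta$ is closed. For (3.3), take $r=j/(j+1)$ if $j\ge1$, and let $r\downarrow0$ if $j=0$. ∎

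From now on, a *weight* is a positive nonincreasing sequence $w=(w_n)_{n\ge0}$. Summation by parts gives the following comparison for nonnegative sequences:
$$\sum_{k\le n}a_k\le\sum_{k\le n}b_k\ \text{ for all }n\quad\Longrightarrow\quad\sum_nw_na_n\le\sum_nw_nb_n.\tag{3.4}$$

**Theorem 3.2.** *Let $w$ be a summable weight and suppose $\sum_j\|u^{(j)}\|^2/w_j<\infty$. Then $X(u)$ is well defined and has a càdlàg version, continuous if $u$ is carried by $\{z=0\}$. Moreover,*
$$E\sup_{t\le T}X_t(u)^2\le4e\Big(\sum_nw_n\Big)\sum_j\frac{\|u^{(j)}\|^2}{w_j}\le4e\Big(\sum_nw_n\Big)\sum_n\frac{\|u_n\|^2}{w_n}.\tag{3.5}$$

*Proof.* Let $\vartheta\le T$ be a random time and let $E[G^2]=1$. Let $\ell^{(j)}\in\mathcal K_j$ represent the functional $u\mapsto E[GX_\vartheta(u)]$ on $\mathcal K_j$. By (3.3),
$$\sum_{i\le j}\|\ell^{(i)}\|^2\le4e(j+1).$$
Hence $\sum w_j\|\ell^{(j)}\|^2\le4e\sum w_j$, by (3.4). For $u$ of finite future degree, the Cauchy–Schwarz inequality now bounds $E[GX_\vartheta(u)]^2$ by the middle term of (3.5).

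Take the supremum over $G$, choose $\vartheta$ to maximize $|X(u)|$ on a finite grid, and refine the grid. This proves the first inequality for such $u$. Truncation and closedness of $\delta$ give the general case. The second inequality holds because the future degree is at most the degree. ∎

We also need the variant in which every factor is replaced. Put $RF=E[F\mid M']$. This operator sends $M(C_1)\cdots M(C_n)$ to $M'(C_1)\cdots M'(C_n)$. Thus
$$E[(RF)^2]=Q_r(F),$$
and $R$ extends to a bounded map from each $\mathbb D^{-\gamma}$ into $L^2$. By (3.1) and density,
$$E\Big[\int_{(0,t]\times\mathbb R}Ru\,dM''\,\Big|\,\mathcal F_T\Big]=(1-r)\,r^nX_t(u),\qquad u\in\mathcal H_n.\tag{3.6}$$

### 3.2 Existence and order of the trace

Let $\tau$ be any random time. By Proposition 3.1, there is a unique $\Theta_n\in\mathcal H_n$ such that
$$\langle\Theta_n,u\rangle=E[X_{\tau\wedge T}(u)],\qquad u\in\mathcal H_n.\tag{3.7}$$
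Put $\Theta=\sum_n\Theta_n$. Denote its restrictions to $\{z=0\}$ and $\{z\ne0\}$ by $\Theta^W$ and $\Theta^N$, and define
$$\mathcal E^W(r)=\sum_nr^n\|\Theta_n^W\|^2,\qquad\mathcal E^N(r)=\sum_nr^n\|\Theta_n^N\|^2 .$$

**Theorem 3.3.** *For every random time $\tau$ the following hold.*

1. *For every $n$ and every weight $w$,*
$$\sum_{k\le n}\|\Theta_k\|^2\le4e(n+1),\qquad\sum_kw_k\|\Theta_k\|^2\le4e\sum_kw_k .\tag{3.8}$$
*In particular, $\Theta\in L^2(m;\mathbb D^{-\gamma})$ for all $\gamma>1$.*
2. *$\mathcal E^W(r)\le\dfrac2{\pi(1-r)}$ for $0\le r<1$.*
3. *If $\gamma>1$, then $\Theta^\varepsilon(t,z)\to\Theta(t,z)$ weakly in $\mathbb D^{-\gamma}$, for $m$-almost every $(t,z)$.*
4. *For almost every $(t,z)$ with $z\ne0$,*
$$\Theta(t,z)=\mathbf 1_{\{\tau(\omega+\delta_{(t,z)})\ge t\}}-\mathbf 1_{\{\tau(\omega)\ge t\}}.\tag{3.9}$$
*Hence $\|\Theta^N\|^2\le T\nu(\mathbb R_0)$ when $\nu$ is finite.*

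*Proof.* Part 1 follows from (3.3) and (3.4).

For part 2, let $r>0$, let $u$ have finite degree and be carried by $\{z=0\}$, and put
$$Y_t=\int_0^t\sum_nr^{-n}Ru_n(s,0)\,dW''_s .$$
Given $M'$, this is a Brownian motion run with a deterministic continuous clock. So $E[\sup_tY_t\mid M']=(2\langle Y\rangle_T/\pi)^{1/2}$. Also $E\langle Y\rangle_T=(1-r)\sum r^{-n}\|u_n\|^2$. By (3.6),
$$E[X_{\tau\wedge T}(u)]\le\frac{E[\sup_tY_t]}{1-r}\le\Big(\frac2{\pi(1-r)}\sum_nr^{-n}\|u_n\|^2\Big)^{1/2}.$$
Take $u=\sum_{n\le L}r^n\Theta_n^W$ and let $L\to\infty$. The case $r=0$ follows by letting $r\downarrow0$.

Parts 3 and 4 are proved in Appendices A and B. ∎

**Remark 3.4.** In an orthonormal chaos basis indexed by multi-indices $\alpha$, the Hida space $(\mathcal S)_{-1}$ has weights $\prod_j(2j)^{-\alpha_j}$. Multiplied by $(1+|\alpha|)^\gamma$, these weights exceed a given positive number only finitely often. The inclusion $\mathbb D^{-\gamma}\subset(\mathcal S)_{-1}$ is therefore compact, and part 3 gives convergence in the topology used in [16].

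The identities through which the trace enters the portfolio problem now hold with no assumption on the default time.

**Corollary 3.5.** *For every random time $\tau$ and every $\gamma>1$, the identity*
$$\int_0^T\mathbf 1_{\{\tau>t\}}\,d^-W_t=\delta\big(\mathbf 1_{\{\tau>\cdot\}}\mathbf 1_{\{z=0\}}\big)+\int_0^T\Theta(t,0)\,dt$$
*holds in $\mathbb D^{-\gamma}$. The generalized conditional expectation $\psi(t,z)=\sum_nE[\Theta_n(t,z)\mid\mathcal F_t]$ belongs to $\mathcal K_0$ and satisfies $\|\psi\|\le2$. For every square integrable predictable $\beta$,*
$$E\int_{(0,\tau\wedge T]\times\mathbb R}\beta\,dM=E\int\beta\,\psi\,dm .$$

*Proof.* The forward integral equals $W_{\tau\wedge T}$, by continuity of $W$. For a product $F$, (2.2) and (3.7) give
$$E[FW_{\tau\wedge T}]-E\int_0^{\tau\wedge T}D_{t,0}F\,dt=\int_0^T\langle\Theta(t,0),F\rangle\,dt .$$
This is the first identity tested against $F$.

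By Doob's inequality, $\beta\mapsto E[X_{\tau\wedge T}(\beta)]$ has norm at most $2$ on $\mathcal K_0$. By (3.7), the $n$-th chaos component of its representative is the projection of $\Theta_n$ onto $\mathcal K_0$. This projection is $E[\Theta_n(t,z)\mid\mathcal F_t]$. ∎

## 4 Optimality of the order

For a fixed event $A$, the derivative $D\mathbf 1_A$ always lies in $L^2(m;\mathbb D^{-1})$. The trace can be strictly worse, and it exhausts the bound (3.8).

**Theorem 4.1.** *For a positive nonincreasing sequence $w$, the following are equivalent.*

1. *$\sum_nw_n<\infty$.*
2. *$\sum_nw_n\|\Theta_n\|^2<\infty$ for every random time.*
3. *$\sum_nw_n\|\Theta_n^W\|^2<\infty$ for $\tau=\operatorname{argmax}_{[0,T]}W$.*

*Moreover, let $0<T_0<T$ and $\lambda>0$. There is a random time, independent of $\mathcal F_{T_0}$ and with intensity $\lambda\mathbf 1_{\{t\le\tau\wedge T_0\}}$ in the progressively enlarged filtration, such that $\sum w_n\|\Theta_n^W\|^2=\infty$ for every nonsummable weight. If $\nu(\mathbb R_0)=\infty$, the same holds with $\Theta^N$ in place of $\Theta^W$.*

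Theorem 3.3 shows that 1 implies 2, and clearly 2 implies 3. The remaining assertions follow from the next lemma, applied to Examples 4.3 and 4.6.

**Lemma 4.2.** *Let $a_n\ge0$ and $S_n=\sum_{k\le n}a_k\le4e(n+1)$. Suppose that $\sum a_nr^n\ge c/(1-r)$ for some $c>0$ and all $r$ close to $1$. Then $S_n\ge c'(n+1)$ for some $c'>0$ and all large $n$. Consequently, $\sum w_na_n=\infty$ for every nonsummable weight.*

*Proof.* We have
$$\sum_ka_kr^k=(1-r)\sum_kS_kr^k\le S_n+4e\,r^{n+1}\Big(n+1+\frac1{1-r}\Big).$$
Choose $K$ with $4e^{1-K}(K+1)\le c/2$, and put $r=1-K/(n+1)$. For large $n$ this gives $S_n\ge c(n+1)/(2K)$. After increasing $a_0$, the bound holds for all $n$, and (3.4) gives the last claim. ∎

### 4.1 The time of the Brownian maximum

**Example 4.3.** Let $\tau=\operatorname{argmax}_{[0,T]}W$, the random time of [16, Example 3.24]. Testing (3.7) with $u=\mathbf 1_{(0,T]\times\{0\}}$ gives
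$$\sqrt T\,\|\Theta_0^W\|\ge E[W_\tau]=\sqrt{2T/\pi}.$$
So $\mathcal E^W(0)=2/\pi$, and the constant in part 2 of Theorem 3.3 cannot be lowered.

To study $r$ close to $1$, let $(W,\widetilde W)$ be standard Brownian motions on $[0,\infty)$ with correlation $r\in(0,1)$.

**Lemma 4.4.** *The pair $(\max_{[0,t]}W,\max_{[0,t]}\widetilde W)$ has a density $f_t$, and*
$$\mathcal E^W(r)=\int_{\mathbb R^2}g^2,\qquad\text{where } g=\int_0^\infty e^{-t}f_t\,dt .$$

*Proof.* Fix $0<t<T$ and $0<\varepsilon<T-t$, and put
$$U=\max_{[0,t]}W-W_t,\qquad V=\max_{[t,T]}W-W_t,\qquad\Delta=W''_{t+\varepsilon}-W''_t .$$
Almost surely $\{\tau>t\}=\{V>U\}$, and the maximum defining $V$ is attained at a unique time $\eta>t$.

For $F$ in the $n$-th chaos, (3.6) and the duality between $D$ and $\delta$ give
$$E[\mathbf 1_{\{\tau>t\}}\Delta\,RF]=(1-r)\,r^n\varepsilon\,\langle\Theta^\varepsilon(t,0),F\rangle=(1-r)\,\varepsilon\,E[R\Theta^\varepsilon(t,0)\,RF].$$
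The variables $RF$ span a dense subspace of $L^2(\sigma(M'))$, and $N'$ is independent of $(W',W'')$. Hence
$$R\Theta^\varepsilon(t,0)=\frac{E[\mathbf 1_{\{V>U\}}\Delta\mid W']}{(1-r)\,\varepsilon}.\tag{4.1}$$

Condition on $W'$ and shift $W''$ in the direction $s\mapsto(s-t)^+\wedge\varepsilon$. The variable $V$ is Lipschitz in the size of the shift, with derivative $(\eta-t)\wedge\varepsilon$ at zero. Differentiating the Cameron–Martin formula gives, for $\Phi\in C_b^1$,
$$E[\Phi(V)\Delta\mid W']=(1-r)\,E[\Phi'(V)\,((\eta-t)\wedge\varepsilon)\mid W'].$$
Letting $\Phi'$ range over $C_c(\mathbb R)$, we obtain an identity of measures:
$$E[\mathbf 1_{\{V>x\}}\Delta\mid W']\,dx=(1-r)\,E[(\eta-t)\wedge\varepsilon;\ V\in dx\mid W'].\tag{4.2}$$
Since $\eta>t$, it follows that $V$ has a conditional density $q_t$. By time reversal, $U$ has a conditional density $p_t$.

Given $W'$, the variable $U$ is independent of $(V,\Delta)$. Integrating $p_t$ against (4.2) and using (4.1), we find
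$$R\Theta^\varepsilon(t,0)=E\Big[p_t(V)\Big(\frac{\eta-t}\varepsilon\wedge1\Big)\Bigm| W'\Big]\ \uparrow\ \int p_t(x)q_t(x)\,dx\qquad(\varepsilon\downarrow0).$$
By part 3 of Theorem 3.3, the limit equals $R\Theta(t,0)$ for almost every $t$.

The random functions $p_t$ and $q_t$ are independent, because they depend on the increments of $W'$ before and after $t$. Adding two independent copies of $W''$ to $W'$ produces two Brownian motions with correlation $r$. Therefore $f_t$ exists and, almost everywhere,
$$E[p_t(x)p_t(y)]=f_t(x,y),\qquad E[q_t(x)q_t(y)]=f_{T-t}(x,y).$$
Tonelli's theorem gives
$$\mathcal E^W(r)=\int_0^TE[(R\Theta(t,0))^2]\,dt=\int_0^T\int_{\mathbb R^2}f_t\,f_{T-t}\,dx\,dy\,dt .$$
By Brownian scaling, the last expression does not depend on $T$. Multiply it by $e^{-T}$ and integrate over $T>0$. ∎

**Lemma 4.5.** *There is an absolute constant $c>0$ such that $\mathcal E^W(r)\ge c/(1-r)$ for $0\le r<1$.*

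*Proof.* Since $\mathcal E^W(r)\ge2/\pi$, we may assume that $r=\cos\alpha$ with $0<\alpha\le1/2$. Write $\widetilde W=W\cos\alpha+B\sin\alpha$, with $B$ an independent Brownian motion. We will show that each of about $1/\alpha$ dyadic scales contributes at least a multiple of $1/\alpha$ to $\int g^2$.

For $h=2^{-k}$ with $k\ge2$, let $A_h$ be the event
$$\max_{[0,h^2]}W\in(h,2h],\quad W_{h^2}\in[-3h,-2h],\quad\max_{[0,h^2]}|W|\le4h,\quad\max_{[0,h^2]}|B|\le h .$$
By scaling, its probability is a constant $c_1>0$. On $A_h$ we have $|\widetilde W-W|\le(2\alpha^2+\alpha)h\le2\alpha h$ up to time $h^2$. At that time the pair of maxima therefore lies in
$$\Lambda_h=\{(x,y):h<x\le2h,\ |y-x|\le2\alpha h\}.$$
These sets are disjoint, and $\Lambda_h$ has area $4\alpha h^2$.

Neither maximum changes while $Z=(W,B)$ stays in the wedge
$$\{(z_1,z_2):z_1<0,\ z_1\cos\alpha+z_2\sin\alpha<0\},$$
whose opening is $\pi-\alpha$. Put $a=\pi/(\pi-\alpha)\in(1,4/3)$, and let $H(z)=|z|^a\cos(a\varphi)$, where $\varphi$ is the angle from the bisector. The function $H$ is positive and harmonic in the wedge, and it vanishes on the boundary.

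On $A_h$, the point $z=Z_{h^2}$ satisfies $2h\le|z|\le1$ and $|\varphi|\le\arctan(1/2)+\alpha/2<3/4$. Thus $H(z)\ge h^a$.

Restart $Z$ at $z$, and let $\zeta$ be its exit time from the wedge. Half the Laplacian of $|z|^2H(z)$ is $(2+2a)H(z)$, so Itô's formula gives
$$E_z[H(Z_1);\zeta>1]=H(z),\qquad E_z[|Z_1|^2H(Z_1);\zeta>1]=(|z|^2+2+2a)H(z).$$
Since $H\le1+|\cdot|^2$, these imply $E_z[H(Z_1)^2;\zeta>1]\le8H(z)$. By the Cauchy–Schwarz inequality,
$$P_z(\zeta>1)\ge H(z)/8\ge h^a/8 .$$

Hence $\int_{\Lambda_h}f_t\ge c_1h^a/8$ for $1/2\le t\le1$, and so $\int_{\Lambda_h}g\ge c_2h^a$. Apply the Cauchy–Schwarz inequality on each $\Lambda_h$. As $2a-2\le\alpha$,
$$\int g^2\ge\frac{c_2^2}{4\alpha}\sum_{k\ge2}2^{-k(2a-2)}\ge\frac{c_2^2}{4\alpha}\sum_{k\ge2}2^{-k\alpha}\ge\frac{c_3}{\alpha^2}.$$
Finally, $1-r\ge\alpha^2/3$. ∎

With Lemma 4.2, this proves that 3 implies 1 in Theorem 4.1.

In [16, Lemma 3.25] this trace is written as a Donsker delta function of the difference of two maxima. The delta function of a Gaussian coordinate belongs to $\mathbb D^{-\gamma}$ for every $\gamma>1/2$. The additional half derivative here comes from the many scales at which the two maxima can compete.

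### 4.2 A default time with bounded intensity

The time of the maximum has no intensity [16, Example 3.24]. The next example shows that assuming one does not improve the order.

**Example 4.6.** Construct a symmetric Cantor set $K\subset[0,T_0]$ of measure $T_0/2$. Its closed intervals $I_v$ are indexed by finite words $v$ in $\{-,+\}$. Removing a central open gap $G_v$ from $I_v$ leaves $I_{v-}$ on the left and $I_{v+}$ on the right.

A *coin* on an interval is a fair sign $\chi$ determined by the noise in that interval. We use one of the following two kinds throughout.

- The sign of the Brownian increment. By Sheppard's formula, $\varrho(r):=Q_r(\chi)=\frac2\pi\arcsin r$.
- If $\nu(\mathbb R_0)=\infty$, the sign $2\cdot\mathbf 1_{\{N(C)=0\}}-1$, where $C$ is a Poisson rectangle inside the interval with $m(C)=\ln2$. Here $R\mathbf 1_{\{N(C)=0\}}=2^{r-1}\mathbf 1_{\{N'(C)=0\}}$, so $\varrho(r)=2^r-1$.

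In both cases $\int Q_r(D_x\chi)\,m(dx)=\varrho'(r)$.

Let $\chi_v$ be a coin on $G_v$, and let the $\bar\chi_v$ be coins on disjoint subintervals of $(T_0,T)$. Starting from the empty word $v_0$, obtain $v_{k+1}$ by appending the sign $\chi_{v_k}\bar\chi_{v_k}$ to $v_k$. Let $\tau_0$ be the point of $\bigcap_kI_{v_k}$. Given $\mathcal F_{T_0}$, the signs $\chi_v\bar\chi_v$ are independent and fair. Thus $\tau_0$ is uniform on $K$ and independent of $\mathcal F_{T_0}$.

Let $\mu$ have density $\lambda e^{-\lambda t}$ on $[0,T_0]$, and its remaining mass at infinity. For small $b>0$ we can write $\mu=b\,\mathrm{Unif}(K)+(1-b)\mu_1$, with $\mu_1$ a probability measure. Reserve two further subintervals of $(T_0,T)$. From the Brownian increments on them, construct an event $A$ of probability $b$ and an independent time $\tau_1$ of law $\mu_1$. Put
$$\tau=\tau_0\ \text{ on }A,\qquad\tau=\tau_1\ \text{ on }A^c .$$
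Then $\tau$ has law $\mu$ and is independent of $\mathcal F_{T_0}$. Consequently, $\mathbf 1_{\{\tau\le t\}}-\lambda(t\wedge\tau\wedge T_0)$ is a martingale in the progressively enlarged filtration. Also, $\tau$ almost surely avoids the jumps of $N$, as required in [16].

Let $v$ have length $k$ and let $t\in G_v$. Then
$$\mathbf 1_{\{\tau>t\}}=F_t+\tfrac12\mathbf 1_A\mathbf 1_{\{v_k=v\}}\,\bar\chi_v\chi_v,$$
where $F_t$ does not depend on the noise in $G_v$. The map $s\mapsto D_{s,z}\chi_v$ is piecewise constant. So, almost everywhere on $G_v\times\mathbb R$, the trace exists even without averaging, and
$$\Theta(t,z)=\tfrac12\mathbf 1_A\mathbf 1_{\{v_k=v\}}\,\bar\chi_v\,D_{t,z}\chi_v .$$

The form $Q_r$ is multiplicative over functionals of disjoint time intervals. The indicator of $\{v_k=v\}$ is a product of $k$ factors $(1\pm\chi\bar\chi)/2$, each with $Q_r=(1+\varrho^2)/4$. Also $Q_r(\mathbf 1_A)\ge b^2$. Summing over the $2^k$ gaps of each level gives
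$$\int Q_r(\Theta)\,dm\ge\frac{b^2\varrho\varrho'}4\sum_{k\ge0}\Big(\frac{1+\varrho^2}2\Big)^k=\frac{b^2\varrho\varrho'}{2(1-\varrho^2)} .$$
For Brownian coins this is a lower bound on $\mathcal E^W(r)$, asymptotic to $b^2/(8(1-r))$. For Poisson coins it is a lower bound on $\mathcal E^N(r)$, asymptotic to $b^2/(4(1-r))$. Lemma 4.2 completes the proof of Theorem 4.1. ∎

## 5 Paths of Skorohod integrals

The lower bound for the time of the maximum shows that summability is also necessary in Theorem 3.2.

**Theorem 5.1.** *Let $w$ be a positive nonincreasing sequence with $\sum w_n=\infty$. There is an integrand $u\in\mathbb L^{1,2}$, depending only on $W$ and carried by $\{z=0\}$, such that $\sum\|u_n\|^2/w_n<\infty$ and every version of $X(u)$ is almost surely unbounded on $[0,T]$.*

*Proof.* We work with $W$ alone. The weight $\bar w_n=\min(w_n,1/(n+1))$ is not summable. Otherwise $(n+1)\bar w_n\to0$ by monotonicity, and $\bar w_n=w_n$ for all large $n$. Write $\|u\|_*^2=\sum\|u_n\|^2/\bar w_n$.

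Fix $k\ge1$ and put $K=k2^k$. Let $\Theta$ be the trace in Example 4.3, and let $v$ be $\sum_{n\le L}\bar w_n\Theta_n$, normalized so that $\|v\|_*=1$. Put $X^*=\sup_t|X_t(v)|$. By (3.7) and Theorem 4.1, for $L$ large,
$$E[X^*]\ge E[X_\tau(v)]=\Big(\sum_{n\le L}\bar w_n\|\Theta_n\|^2\Big)^{1/2}>K .$$
Since $\int_0^\infty\min(1,K^2/(4y^2))\,dy=K$, there is $y>0$ with
$$p:=P(X^*>y)>\frac{K^2}{4y^2}.$$

Brownian scaling transports $v$ to any subinterval of $[0,T]$. The copy has the same chaos norms and depends only on the increments in that subinterval. Its integral has the same law, up to an affine change of time.

Choose disjoint intervals $J_1,J_2,\dots$ in $[0,T]$. Place $\lceil1/p\rceil$ copies of $(k/y)v$ on disjoint subintervals of $J_k$, and call their sum $u^k$. Then
$$\|u^k\|_*^2\le\frac{2k^2}{py^2}\le8\cdot4^{-k}.$$
By independence of the copies, the oscillation of $X(u^k)$ on $J_k$ exceeds $k$ with probability at least $1-e^{-1}$.

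The sum $u=\sum_ku^k$ has $\|u\|_*<\infty$. The oscillation events are independent, so infinitely many of them occur almost surely. Each $X(u^k)$ is continuous, so these oscillations are detected on one countable set of times. All versions of $X(u)$ agree almost surely on that set. ∎

## 6 Conclusion

For the survival indicator, the existence and integrability of the Brownian trace assumed in [16] are automatic once the right limit is averaged. The full trace lies in $L^2(m;\mathbb D^{-\gamma})$ for every $\gamma>1$, and its conditional expectation, which enters the optimal portfolio, is always square integrable.

Among spaces defined by nonincreasing chaos weights, no further improvement is possible. For example, the weight $1/((n+1)\ln^a(n+2))$, with $a\ge0$, works for every default time exactly when $a>1$. A bounded intensity does not move this threshold. The Poisson part is always square integrable for finite activity, and it has the same threshold for infinite activity. The reciprocal weights give the exact condition for regular paths of Skorohod integrals.

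## Appendix A. The trace as a limit: Brownian motion

*Proof of part 3 of Theorem 3.3 for $z=0$.* Fix $\gamma>1$. Almost every $t\in(0,T)$ is a Lebesgue point of $\Theta(\cdot,0)\in L^2(dt;\mathbb D^{-\gamma})$ and satisfies $P(t<\tau\le t+\varepsilon)=O(\varepsilon)$. For such $t$, it suffices to show that
$$\Xi^\varepsilon=\Theta^\varepsilon(t,0)-\frac1\varepsilon\int_t^{t+\varepsilon}\Theta(s,0)\,ds$$
tends weakly to zero.

Let $F$ have a finite chaos expansion, and put $X=X(F\mathbf 1_{(t,t+\varepsilon]\times\{0\}})$. This process vanishes up to $t$ and is constant after $t+\varepsilon$. By duality and (3.7),
$$\varepsilon\,\langle\Xi^\varepsilon,F\rangle=E[\mathbf 1_{\{\tau>t\}}X_T-X_{\tau\wedge T}]=E[\mathbf 1_{\{t<\tau\le t+\varepsilon\}}(X_T-X_\tau)].\tag{A.1}$$
Theorem 3.2 gives $E\sup_sX_s^2\le C_\gamma\,\varepsilon\|F\|_{\mathbb D^\gamma}^2$. Applying the Cauchy–Schwarz inequality in (A.1) shows that $\Xi^\varepsilon$ stays bounded in $\mathbb D^{-\gamma}$.

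If $F$ is a product, (2.2) gives $\|\sup_s|X_s|\|_{L^4}=O(\varepsilon^{1/2})$. Hölder's inequality in (A.1) then gives $\langle\Xi^\varepsilon,F\rangle=O(\varepsilon^{1/4})$. Products span a dense subspace of $\mathbb D^\gamma$, so $\Xi^\varepsilon\to0$ weakly. ∎

## Appendix B. The trace as a limit: Poisson random measure

*Proof of parts 3 and 4 of Theorem 3.3 for $z\ne0$.* Let $\Psi(t,z)$ be the right-hand side of (3.9). Take a monomial $u=F\mathbf 1_C$ with $C\subset(0,T]\times\mathbb R_0$. Adding a point in $C$ does not change $F$. Mecke's formula [12] states that $E\int h(x,\omega)\,N(dx)=\int E[h(x,\omega+\delta_x)]\,m(dx)$, the integrals being over $\{z\neq0\}$. It gives
$$E[X_{\tau\wedge T}(u)]=E\Big[F\int_C\mathbf 1_{\{t\le\tau\}}\,\tilde N(dt,dz)\Big]=\int_CE[F\Psi]\,dm .$$
The field $\Psi$ is bounded. By (3.7) and density, it coincides with $\Theta$ on every Poisson rectangle. This proves (3.9).

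Now fix $(\omega,z)$ and put $\vartheta(s)=\tau(\omega+\delta_{(s,z)})$. Consider
$$\frac1\varepsilon\int_t^{t+\varepsilon}\mathbf 1_{\{\vartheta(s)>t\}}\,ds .$$
It tends to $1$ at density points of $\{s:\vartheta(s)\ge s\}$. For each $k$, it tends to $0$ at density points of $\{s:\vartheta(s)<s-1/k\}$. It therefore tends to $\mathbf 1_{\{\vartheta(t)\ge t\}}$ for almost every $t$.

Also $\mathbf 1_{\{\tau>t\}}=\mathbf 1_{\{\tau\ge t\}}$ for almost every $t$. By Fubini's theorem and bounded convergence, $\Theta^\varepsilon(t,z)\to\Psi(t,z)$ in $L^2(P)$ for almost every $(t,z)$. ∎
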